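# Predict-then-Optimize Is Inadmissible for Long-Only Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an end-to-end rule can beat predict-then-optimize (PtO) in *every* market, and not just on average over a prior or a training distribution. Returns are Gaussian with unknown mean and covariance, and PtO inserts the sample moments into a quadratic program. Shrinkage is known to dominate PtO when short sales are unrestricted. To our knowledge, the long-only case was open. We prove that with at least 30 assets and more observations than assets, a single feasible rule has strictly higher expected utility than PtO for every mean and every positive definite covariance. The theorem covers every risk tolerance, including minimum variance. It allows any polytope of fully invested portfolios of dimension at least 29, so turnover, position and leverage limits are included. The rule exploits the kinks that the constraints create in the solution map.

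## 1 Introduction

Mean–variance allocation (Markowitz, 1952) is the quadratic program (QP)

$$\min_{w\in K}\ c(w)=\tfrac12 w^\top\Sigma w-t\,\mu^\top w,$$

where $K$ is a polytope of allowed portfolios and $t\ge0$ is the risk tolerance. Neither $\mu$ nor $\Sigma$ is known, so the usual procedure estimates both and calls a solver.

Tire et al. (2026) show that transformers can emulate QP solvers. They also report that a model supplied with covariance tokens can outperform this two-stage procedure under long-only and turnover constraints. Their Proposition 5.1 explains the effect for two assets with known covariance: a Bayes rule beats PtO on average over a Gaussian prior. Such a rule can lose at individual parameter values, so its advantage depends on the prior.

This leaves a basic question. *Is constrained PtO improvable without any prior knowledge of the market?* In statistical language, is it inadmissible?

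There were reasons to expect that it is not. Jagannathan and Ma (2003) show that long-only constraints already act as covariance shrinkage. Basu et al. (2021) conjecture, for a known quadratic term, that compact constraints remove Stein's paradox in all dimensions. We show that when the quadratic term is estimated, as it is in practice, the paradox occurs on every portfolio polytope of large enough dimension.

- **Uniform dominance.** One rule strictly beats PtO at all $(\mu,\Sigma)$, at a fixed sample size (Theorem 3.1).
- **General constraints and calibrations.** The result includes the constraint set of Tire et al. with 30 or more assets. It still holds if PtO first attenuates its forecast by any constant factor.
- **A mechanism specific to constraints.** Perturbing the decision near a kink of the solution map can test the *shape* of the sample covariance. In dimension $d$, at condition number about $R^2$, the test costs a factor $R^{O(d)}$. The available volume of such shapes is about $R^{d^2/4}$, which eventually outweighs the cost.

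## 2 Related Work

**Dominance in portfolio choice.** Kan and Zhou (2007) improve on the unconstrained plug-in mean–variance rule. Frahm and Memmel (2010), the closest earlier result, dominate the sample minimum-variance portfolio for four or more assets when short sales are allowed. These analyses use the distribution of a closed-form solution, which inequality constraints take away.

**Admissibility in stochastic optimization.** Davarnia and Cornuéjols (2017) apply shrinkage to unconstrained QPs. With a known quadratic term, Basu et al. (2021) prove that the plug-in rule is admissible on boxes of dimension at most four and on balls. Lam (2021), Elmachtoub et al. (2023) and Lam and Wang (2026) compare plug-in rules with alternatives as the sample size tends to infinity.

**Sources of the method.** Several ideas below are classical:

- Brown (1971) relates inadmissibility to transience.
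- James and Stein (1961) improve covariance estimation by breaking its linear symmetry.
- Brown (1990) shows that random regression designs create Stein effects that are invisible conditionally on the design.
- Sacks (1963) derives inadmissibility from nonsmoothness, and Shao and Strawderman (1994) perturb an estimator at its kink.

Our first differential relations are versions of the Stein–Haff identities (Haff, 1979). We derive everything that we use.

## 3 Theoretical Results

### 3.1 Problem Setup

**Portfolio program.** Let $r_1,\dots,r_N\in\mathbb R^m$ be independent $\mathcal N(\mu,\Sigma)$ returns, with sample mean $\bar r$ and scatter matrix $S=\sum_i(r_i-\bar r)(r_i-\bar r)^\top$. Let $K\subset\{w:\mathbf 1^\top w=1\}$ be a polytope of dimension $d$. PtO is

$$\hat w=\arg\min_{w\in K}\ \tfrac12w^\top Sw-\tau\,\bar r^\top w .$$

The usual calibrations are $\tau=(N-1)t$ and $\tau=Nt$. Minimum variance is the case $t=\tau=0$.

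**Theorem 3.1.** *Let $d\ge29$, $N\ge d+2$ and $t,\tau\ge0$. There is a $K$-valued function $\tilde w$ of $(\bar r,S)$, depending only on $K,N,t,\tau$, such that*

$$\mathbb E\,c(\tilde w)<\mathbb E\,c(\hat w)\qquad\text{for all }\mu\in\mathbb R^m\text{ and all }\Sigma\succ0 .$$

**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K,N,t,\tau$ and on the order of a derivative. They never depend on $(\mu,\Sigma)$ or on the data. Put $q=d-1$, and index $\mathbb R^q$ by $b=\{2,\dots,d\}$.

**Coordinates at an edge.** Take a point $f_0$ in the relative interior of an edge of $K$, and let $f_1$ be the direction of that edge. Choose $q$ facets through the edge with independent normals. We can then extend $f_1$ to a basis $f_1,\dots,f_d$ of the direction space $T$ of $K$ so that, near $f_0$,

$$K=\Big\{f_0+\sum_{i\ge1}w_if_i:\ w_b\in\mathcal K\Big\}.$$

Here $\mathcal K\subset\mathbb R^q_+$ is a full-dimensional polyhedral cone with a facet in each hyperplane $\{w_j=0\}$, $j\in b$. Set $T_0=T$ and $T_j=\{G\in T:G_j=0\}$.

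From now on $\Sigma$ and $S$ refer to the returns of $f_0,\dots,f_d$. Let $\mu,y\in\mathbb R^d$ be the true and sample mean returns of $f_1,\dots,f_d$. The mean return of $f_0$ only adds a constant to the cost. Write $\Theta=\Sigma^{-1}$ and $\Omega=\Sigma_{TT}$. Up to a factor depending on the parameters, $(S,y)$ has density $(\det S)^{(N-d-3)/2}L$, where

$$L=\exp\!\Big(-\tfrac12\operatorname{tr}\Theta S-\tfrac N2(y-\mu)^\top\Omega^{-1}(y-\mu)\Big).$$

Let $\gamma=S_{b1}/S_{11}$, and let $h$ be the matrix with columns $f_j-\gamma_jf_1$, $j\in b$. Define the statistics

$$C=h^\top Sh,\qquad P=C^{-1},\qquad x=h^\top Sf_0,\qquad s=\frac{\det S}{S_{11}\det C},$$

$$\alpha=y_b-\gamma y_1,\qquad \omega=\frac{\tau y_1-S_{01}}{S_{11}},\qquad u=x-\tau\alpha,\qquad z=-Pu .$$

Let $p$ collect all coordinates of $(S,y)$ except $S_{b0}$. Since

$$S_{b0}=u+\tau y_b-\omega S_{b1},\tag{1}$$

the pair $(p,u)$ is a coordinate system with unit Jacobian. Derivatives $\partial_z$ are taken at fixed $p$.

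**The pieces of PtO.** At the portfolio $f_0+\omega'f_1+hz'$, the empirical objective equals a constant plus

$$\tfrac12S_{11}(\omega'-\omega)^2+\tfrac12(z'-z)^\top C(z'-z).$$

Its minimizers on $f_0+T_0$ and on $f_0+T_j$ are therefore

$$w^0=f_0+\omega f_1+hz,\qquad w^j=w^0-z_jhk_j,\qquad k_j=Pe_j/P_{jj}.$$

For $j\in\{0\}\cup b$, put $F^j=L\,\big((\Sigma w^j)_T-t\mu\big)$. Where $\hat w=w^j$, the quantity $G\cdot F^j$ is the likelihood-weighted first-order cost of moving the decision in a direction $G\in T_j$. The kink between two pieces is

$$F^0-F^j=z_j\,L\,(\Sigma hk_j)_T .\tag{2}$$

Finally, set $H=L\,h^\top\Sigma h$ and $\rho=\operatorname{tr}(PH)/q>0$.

### 3.2 A Tube of Ill-Conditioned Samples

We modify PtO only near one unbounded family of samples with $u=0$, indexed by a parameter $R$. Say that a smooth function of the data has *size $n$* if, for every $i\ge0$, its partial derivatives of order $i$ in $(S,y)$ are $O(R^{n+i})$ on this family.

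**Proposition 3.2.** *There is an open set $\mathcal T$ of values of $p$, with coordinates $(\sigma,R)$ ranging over $|\sigma|<1$ and $R>R_0\ge1$, on which the following hold at $u=0$.*

1. *The quantities $\alpha,\ \zeta:=P\alpha,\ \gamma,\ \omega,\ y_1,\ S_{11},\ s,\ \det C$ are bounded and depend only on $\sigma$. Moreover $|\alpha|,\ \alpha^\top\zeta,\ S_{11},\ s,\ \det C\asymp1$, and $|\omega|$ is below any prescribed positive constant.*
2. *$R^{1/2}\lesssim\|C\|\lesssim R$, and $|P_{ij}|\asymp R$ for all $i,j\in b$.*
3. *$\sigma$ and $\zeta$ have size $0$. The functions $R$, $C$, $P$ and $V:=R\,\partial_RC$ have size $1$.*
4. *$dp=J(\sigma)R^{g-1}d\sigma\,dR$, where $g=\lfloor\frac{q-1}2\rfloor\frac{q-1}2$.*

*Construction.* Keep $\alpha$, $\zeta$ and $\det C$ fixed. Expand about half of the remaining directions of $C$ and contract the others. Appendix A.1 gives the formulas. ∎

On $\mathcal T$, define

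$$\chi=(1-|\sigma|^2)\Big(1-\frac{R_0}R\Big),\qquad W=\chi^{3q+40}R^{-a},\qquad a=\tfrac72q+70,$$

$$\mathcal I=\int_{\mathcal T}W\rho(p,0)\,dp .$$

For $q\ge28$ we have $g\ge(q-1)(q-2)/4\ge a+1$. This is where the dimension hypothesis enters. For fixed parameters, $L$ decays faster than any power of $R$, so $0<\mathcal I<\infty$.

### 3.3 A Descent Direction via the Kinks

**Proposition 3.3.** *There are functions $G_{j,\iota}:\mathcal T\to T_j$, indexed by $j\in\{0\}\cup b$ and multi-indices $|\iota|\le5$, that do not depend on $(\mu,\Sigma)$. They satisfy $|G_{j,\iota}|\lesssim W\chi^{-4}R^{16}$ and, for all $(\mu,\Sigma)$,*

$$\sum_{j,\iota}\int_{\mathcal T}G_{j,\iota}(p)\cdot\partial_z^\iota F^j(p,0)\,dp\ \le\ -\mathcal I .$$

*Construction.* Equation (2) expresses $H-\rho C$ through feasible first-order costs. Differential identities for the likelihood then express $R\,\partial_R\rho$ in the same way. Its integral against $W$ is negative because the tube widens faster than $W$ decays. The full calculation is in Appendix A.2. ∎

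### 3.4 Uniform Error Control

Derivatives at $u=0$ are not yet a perturbation of the decision. To replace them by averages, we need an error bound that holds even for extreme parameter values.

**Proposition 3.4.** *There are a constant $c_1>0$ and a parameter-dependent function $B(p)\ge0$ such that*

$$\int_{\mathcal T}W\chi^2R^{-3}B\,dp\lesssim\mathcal I .\tag{3}$$

*Moreover, whenever $p\in\mathcal T$, $|z|\le c_1\chi^2R^{-3}$ and $n\ge1$,*

$$L\operatorname{tr}\Omega\lesssim B,\qquad |\partial_z^nF^j|\lesssim(R^3/\chi^2)^{n+1}B .$$

*Construction.* By (1), the surface $u=0$ is saddle-shaped. The log-likelihood is affine in $S$, so its values on the surface bound its values nearby. See Appendix A.3. ∎

### 3.5 The Dominating Rule

*Proof of Theorem 3.1.* Choose open balls $\mathcal O_j$ inside the unit ball of $\mathbb R^q$ as follows. The closure of $\mathcal O_0$ lies in the interior of $\mathcal K$. For $j\in b$, the ball $\mathcal O_j$ lies in $\{z_j<0\}$, very close to a relative interior point of facet $j$.

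The vectors $k_j$ are bounded by Proposition 3.2(2). Hence the balls can be chosen disjoint, with the following property for all $p\in\mathcal T$ and all small $\eta>0$:

$$z\in\eta\mathcal O_j\ \Longrightarrow\ \hat w=w^j,\ \text{ and }\ \hat w+G\in K\text{ for all }G\in T_j\text{ with }|G|\le c_2\eta .\tag{4}$$

Indeed, $w^j$ then lies in the relative interior of its face, with a margin of order $\eta$. It also minimizes the empirical objective over a set containing $K$, namely $f_0+T$ or its half-space $\{w_j\ge0\}$.

A polynomial is determined by its values on a ball. So there are smooth kernels $\psi_{j,\iota}$, compactly supported in $\mathcal O_j$, with

$$\int\psi_{j,\iota}f=\partial^\iota f(0)\qquad\text{for all polynomials }f\text{ of degree below }100 .$$

Take $\eta=\eta_0\chi^3R^{-7/2}$, with a small constant $\eta_0\le c_1$. For $|z|\le\eta$, the value of $s$ differs from its value at $u=0$ by $2\tau\alpha^\top z-z^\top Cz=O(\eta_0)$. Thus $S\succ0$ and $\det S\asymp1$ there. Define

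$$\Delta=\frac{1}{\det C\,(\det S)^{(N-d-3)/2}}\sum_{j,\iota}G_{j,\iota}(p)\,\eta^{-q-|\iota|}\,\psi_{j,\iota}(z/\eta)$$

for $p\in\mathcal T$, and $\Delta=0$ otherwise. The rule is $\tilde w=\hat w+\varepsilon\Delta$.

Since $du=\det C\,dz$, the difference $\mathbb E\,c(\tilde w)-\mathbb E\,c(\hat w)$ is a positive multiple of $\varepsilon\mathcal R_1+\varepsilon^2\mathcal R_2$, where

$$\mathcal R_1=\sum_{j,\iota}\int_{\mathcal T}G_{j,\iota}\cdot\int\eta^{-q-|\iota|}\psi_{j,\iota}(z/\eta)F^j\,dz\,dp,\qquad \mathcal R_2\lesssim\iint|\Delta|^2L\operatorname{tr}\Omega\,dz\,dp .$$

*First-order term.* By Taylor's theorem and Proposition 3.4, the inner integral in $\mathcal R_1$ differs from $\partial_z^\iota F^j(p,0)$ by $O\big(\eta^{95}(R^3/\chi^2)^{101}B\big)$. After multiplication by $G_{j,\iota}$, this error is

$$O\big(\eta_0^{95}\,W\chi^{79}R^{-27/2}B\big).$$

Proposition 3.3 and (3) give $\mathcal R_1\le-\mathcal I+O(\eta_0^{95}\mathcal I)$. Fix $\eta_0$ so that $\mathcal R_1\le-\mathcal I/2$ for all parameters.

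*Second-order term.* We have $|\Delta|\lesssim W\chi^{-4}R^{16}\eta^{-q-5}$, and $\Delta$ vanishes for $|z|>\eta$. By the choice of $W$,

$$\mathcal R_2\lesssim\int W^2\chi^{-8}R^{32}\eta^{-q-10}B\,dp\ \asymp\ \int W\chi^2R^{-3}B\,dp\ \lesssim\ \mathcal I .$$

*Feasibility.* The same bound gives $|\Delta|\lesssim\eta$, and $\Delta\in T_j$ when $z\in\eta\mathcal O_j$. By (4), $\tilde w\in K$ for small $\varepsilon$.

No constant above depends on $(\mu,\Sigma)$. Hence one $\varepsilon>0$ gives $\varepsilon\mathcal R_1+\varepsilon^2\mathcal R_2\le-\varepsilon\mathcal I/4<0$ for all parameters. ∎

## 4 Decision Making with Covariance-Aware Rules

We return to the original asset coordinates.

**Corollary 4.1.** *Let $m\ge30$ and $N>m$. The sample mean–variance and minimum-variance portfolios are strictly dominated at every $(\mu,\Sigma)$ on the simplex. The same holds on*

$$\{w\succeq0:\ \mathbf 1^\top w=1,\ \|w-w_{\rm prev}\|_1\le\Gamma\}$$

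*for every fixed $w_{\rm prev}$ in the simplex and every $\Gamma>0$.*

*Proof.* Both sets are polytopes of dimension $m-1$. ∎

**The rule as a corrected forecast.** The portfolios $\tilde w$ and $\hat w$ lie in the relative interior of the same face. The optimality conditions therefore show that $\tilde w$ solves PtO's own QP with $\tau\bar r$ replaced by $\tau\bar r+\varepsilon S\Delta$. So the solver can stay as it is, and the improvement comes from a forecasting stage that reads the sample covariance. This is the information that covariance tokens supply.

Some condition on the number of assets is necessary.

**Proposition 4.2.** *For two assets and $N\ge6$, the long-only sample minimum-variance portfolio is admissible among functions of $S$.*

The proof is the standard argument of Blyth (1951), given in Appendix A.4.

## 5 Conclusion

With 30 or more assets, long-only constraints do not make the sample Markowitz portfolio admissible. An end-to-end rule can beat it without favoring any particular market.

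The theorem has limits. The gain from our rule is very small, and we make no claim that training a transformer would find it. We treat one rebalancing period, with the sample mean as the forecast. The threshold 30 is not optimized and does not cover the 16-asset experiments of Tire et al. The true threshold, the largest attainable gain, and the case $N\le m$ remain open.

## A Proofs of the Results from Sections 3 and 4

### A.1 Full Proof of the Construction of the Tube

Suppose $\zeta_2\ne0$ and $\alpha^\top\zeta>0$. The positive definite matrices with $C\zeta=\alpha$ are exactly

$$C=\frac{\alpha\alpha^\top}{\alpha^\top\zeta}+ZC'Z^\top,\qquad Z=\begin{bmatrix}-(\zeta_3,\dots,\zeta_d)/\zeta_2\\ I_{q-1}\end{bmatrix},\qquad C'\succ0 .$$

Let $Y$ have columns $e_j-\alpha_j\zeta/(\alpha^\top\zeta)$ for $j\ge3$. Then

$$P=\frac{\zeta\zeta^\top}{\alpha^\top\zeta}+YC'^{-1}Y^\top,\qquad \det C=\frac{\alpha^\top\zeta}{\zeta_2^2}\det C' .$$

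Put $n_2=\lfloor(q-1)/2\rfloor$ and $n_1=q-1-n_2$. In blocks of dimensions $n_1,n_2$, write uniquely

$$C'=\begin{bmatrix}I&0\\X&I\end{bmatrix}\begin{bmatrix}B_1&0\\0&B_2\end{bmatrix}\begin{bmatrix}I&X^\top\\0&I\end{bmatrix},$$

$$B_1=R^{n_2/n_1}A_1,\qquad B_2=R^{-1}A_2,\qquad \det A_2=1 .$$

Let $\sigma$ be a smooth chart for $(A_1,A_2,X,\zeta,\alpha,\gamma,\omega,y_1,S_{11},s)$, scaled so that its unit ball is a small neighborhood of the following base point:

$$A_1=I,\quad A_2^{-1}\propto I+\mathbf 1\mathbf 1^\top,\quad X=-\mathbf 1\mathbf 1^\top,\quad\zeta=e_2,\quad\alpha=\mathbf 1,$$

$$\gamma=0,\quad\omega=y_1=0,\quad S_{11}=s=1 .$$

**Part 1** follows because $\det C'=\det A_1$.

**Part 2.** We have $\|C\|\asymp R^{n_2/n_1}$. Put $\tilde X=[-X\ \ I]^\top$. As $R\to\infty$, the matrix $P/R$ converges uniformly to $Y\tilde XA_2^{-1}\tilde X^\top Y^\top$.

At the base point, $A_2^{-1}$ has positive entries. Each row of $Y\tilde X$ is nonzero and is either nonnegative or nonpositive. So no entry of the limit vanishes. Take the neighborhood small and $R_0$ large.

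**Part 3.** The derivatives of $C$ and $\alpha$ of positive order are bounded. Hence $C$ and $P$ have size 1. We also have

$$d\zeta=P(d\alpha-dC\,\zeta),\qquad d(\alpha^\top\zeta)=2\zeta^\top d\alpha-\zeta^\top dC\,\zeta,$$

$$dX=(dC'_{21}-X\,dB_1)B_1^{-1},\qquad dB_2=\tilde X^\top dC'\,\tilde X .$$

By induction, $\zeta$ has size 0. The matrix $C'$ is a submatrix of $C-\alpha\alpha^\top/\alpha^\top\zeta$. It follows that derivatives of order $i\ge1$ of $\alpha^\top\zeta$, $C'$, $X$ and $B_2$ are $O(R^{i-1})$.

All eigenvalues of $B_2$ are of order $R^{-1}$. Therefore derivatives of order $i\ge1$ of $\log R$, $A_2$ and $A_1$ are $O(R^i)$. Finally, $s=S_{00}-S_{01}^2/S_{11}-\tau^2\alpha^\top\zeta$ at $u=0$. This gives the sizes of $\sigma$ and $R$, and the formula for $C$ then gives the size of $V$.

**Part 4.** The change from $p$ to $(S_{11},\gamma,y_1,\omega,\alpha,C,s)$ is triangular, and its Jacobian is a power of $S_{11}$.

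Fix $\alpha$ and the entries $C_{ij}$ with $i,j\ge3$. The map from the first column of $C$ to $\zeta$ has Jacobian $|\zeta_2|^q/\det C$. Consequently

$$dC=\det C\,|\zeta_2|^{-q}\,d\zeta\,dC',\qquad dC'=(\det B_1)^{n_2}\,dB_1\,dX\,dB_2 .$$

Relative to $d\sigma\,dR/R$, the exponent of $R$ is

$$n_2^2+\tfrac12n_2(n_1+1)-\tfrac12n_2(n_2+1)=\tfrac12n_2(q-1)=g.\qquad∎$$

### A.2 Full Proof of the Construction of the Descent Direction

Define the *residuals*

$$E_1=L\,h^\top\Sigma f_1,\qquad E_2=H-\rho C,\qquad E_3=h^\top F^0 .$$

An *error of type $(o,n)$* is a finite sum of terms $Q\,\partial^iE$. Here $E$ is an entry of a residual, $\partial^i$ is a derivative in $(S,y)$ of order $i\le o$, and $Q$ is a parameter-free function of size $n-i$. We write $\approx$ for equality up to such an error, and record the type beside each relation.

A derivative adds $(1,1)$ to the type. Multiplication by $C$ or $P$ adds $(0,1)$. The relations in Steps 1 and 2 hold on a neighborhood of the tube in the full data space, so they may be differentiated.

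**Step 1: three first-order relations.** Let $D_{il}=-(1+\mathbf 1_{i=l})\,\partial/\partial S_{il}$, so that $D_{il}L=\Theta_{il}L$. Put $\xi=L\,h^\top\Sigma f_0-\rho x$. The row blocks $0$, $1$ and $b$ of $L\Sigma h$ are

$$(\xi+\rho x)^\top,\qquad E_1^\top,\qquad \rho C+E_2+\gamma E_1^\top .$$

Consider rows $i\in\{0\}\cup b$ of the identity $\Theta(L\Sigma h)=Lh$. For $l\ne1$, the operator $D_{il}$ does not act on $h$, so it can replace $\Theta_{il}$. For $l=1$,

$$\Theta_{i1}(E_1)_j=D_{i1}(E_1)_j-\mathbf 1_{i=j}\,L\Sigma_{11}/S_{11}.$$

Collecting all multiples of the identity into one scalar function $\lambda$, we obtain two relations of type $(1,1)$:

$$D_{00}\xi+xD_{00}\rho+CD_{b0}\rho\approx0,\tag{5}$$

$$D_{b0}\xi^\top+(D_{b0}\rho)x^\top+(D_{bb}\rho)C\approx\lambda I .\tag{6}$$

Put $\beta=-Px$, which has size 0. Use $(s,\beta,C,\alpha)$ as coordinates, holding $y_1$ and row 1 of $S$ fixed. Then $x=-C\beta$ and $S_{00}=s+\beta^\top C\beta+S_{01}^2/S_{11}$. Let $\nabla_C$ be the symmetric gradient, so that $\operatorname{tr}(U\nabla_C)$ is the derivative in direction $U$. The chain rule gives

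$$\partial_s=-\tfrac12D_{00},\qquad\partial_\beta=xD_{00}+CD_{b0},\qquad\partial_\alpha=\partial_{y_b},$$

$$-2\nabla_C=D_{bb}-D_{b0}\beta^\top-\beta D_{0b}+\beta\beta^\top D_{00}.$$

In these operators, and in $\mathcal H$ below, coefficients multiply after differentiation. Thus $\partial_\beta$ adds $(1,2)$ to a type, and the other three operators add $(1,1)$.

Relation (5) now reads

$$\partial_\beta\rho\approx2\,\partial_s\xi\qquad(1,1).\tag{7}$$

Multiply (6) on the left by $C$, and add $x$ times the transpose of (5). This gives

$$\partial_\beta\xi^\top\approx2C(\nabla_C\rho)C+\lambda C\qquad(1,2).\tag{8}$$

For the third relation, expand

$$E_3=\xi+\rho x+\omega E_1+Hz-tL\,h^\top\mu .$$

We have $Cz=\tau\alpha-x$ and $L\mu=Ly+\Omega\nabla_yL/N$. The row blocks of $L\Sigma h$ show that $h^\top\Omega\nabla_yL\approx C\partial_\alpha\rho$. With $\kappa=tL-\tau\rho$, it follows that

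$$\xi\approx\kappa\alpha+\tfrac tN\,C\,\partial_\alpha\rho\qquad(1,1).\tag{9}$$

**Step 2: eliminating $\xi$.** Consider the matrix operator

$$\mathcal H=P\,\partial_\beta\partial_\beta^\top\,P-4\,\partial_s\nabla_C ,$$

which adds $(2,6)$ to a type. Differentiating (7) in $\beta$ and substituting (8) gives

$$\mathcal H\rho\approx2(\partial_s\lambda)P\qquad(2,5).$$

The right side of (8) is symmetric, so $\partial_{\beta_i}\partial_{\beta_j}\xi_k\approx\partial_{\beta_k}\partial_{\beta_i}\xi_j$. Differentiating (8) in $\beta_k$ and substituting (7) therefore gives

$$\mathcal H\xi_k\approx(\partial_{\beta_k}\lambda)P\qquad(2,6).$$

Let $U$ be a symmetric matrix function of size 1 with $\operatorname{tr}(PU)=0$. Apply $\mathcal H$ to each entry of (9), and then contract with $U$. The operator $\mathcal H$ commutes with $\partial_\alpha$, so the last two displays remove the terms in $\mathcal H\xi$ and $\mathcal H\partial_\alpha\rho$. What remains comes from $\kappa$ and from $\nabla_C$ acting on the factor $C$:

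$$\tfrac{4t}N\,U\,\partial_s\partial_\alpha\rho\approx\operatorname{tr}(U\mathcal H\kappa)\,\alpha\qquad(3,8).\tag{10}$$

Choose a unit vector $v\perp\alpha$ depending smoothly on $\alpha$. For $j\in b$, set

$$U'=e_jv^\top+ve_j^\top-v_jvv^\top,\qquad U=U'-\frac{\operatorname{tr}(PU')}{\alpha^\top\zeta}\,\alpha\alpha^\top .$$

This $U$ has size 1, with $\operatorname{tr}(PU)=0$ and $Uv=e_j$. Taking the inner product of (10) with $v$, for each $j$, gives

$$t\,\partial_s\partial_\alpha\rho\approx0\qquad(3,8).$$

Combining this with (7) and the $s$-derivative of (9) gives

$$\partial_\beta\rho\approx2(\partial_s\kappa)\,\alpha\qquad(3,9).$$

Now differentiate (9) in $\beta$, and substitute the $\alpha$-derivative of the last relation:

$$\partial_\beta\xi^\top\approx(\partial_\beta\kappa)\alpha^\top+\tfrac{2t}N\Big[(\partial_s\kappa)C+\alpha\,(\partial_\alpha\partial_s\kappa)^\top C\Big]\qquad(4,11).\tag{11}$$

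**Step 3: the derivative along the tube.** Since $\alpha$, $\zeta$ and $\det C$ do not depend on $R$, we have $V\zeta=0$ and $\operatorname{tr}(PV)=0$. Contraction with $PVP$ therefore kills the right side of (11) and the term $\lambda C$ in (8).

At $u=0$ we have $\beta=-\tau\zeta$. So $C$ is the only one of our coordinates that moves with $R$, and on the tube

$$R\,\partial_R\rho=\operatorname{tr}(V\nabla_C\rho)\approx0\qquad(4,14).\tag{12}$$

**Step 4: from residuals to feasible directions.** By (1), rewriting derivatives in the coordinates $(p,u)$ does not increase the type.

Integrate (12) against $W$, and move all $p$-derivatives off the residuals by parts. Each costs at most a factor $O(R/\chi)$. There are no boundary terms, because $W$ vanishes to high order at the finite boundary and $L$ decays at infinity. Replace each remaining $\partial_u$ by $-P\partial_z$, at cost $O(R)$.

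The result is that $\int W\,R\,\partial_R\rho\,dp$ equals a sum of terms

$$\int Q(p)\,\partial_z^\iota E(p,0)\,dp,\qquad|\iota|\le4,\qquad|Q|\lesssim W\chi^{-4}R^{14}.$$

The entries of $E_3$ already have the form $G\cdot F^0$ with $G\in T_0$. For the other residuals, let $O$ be the off-diagonal part of $HP$, and put

$$\phi_{j,G}=L\,G^\top\Sigma hk_j\qquad(G\in T_j).$$

Then

$$(PE_1)_j=P_{jj}\,\phi_{j,f_1},\qquad O_{ij}=P_{jj}\,\phi_{j,he_i}\quad(i\ne j).$$

Symmetry of $PHP$ gives

$$P_{ij}\big[(HP)_{jj}-(HP)_{ii}\big]=(O^\top P-PO)_{ij}.$$

All $|P_{ij}|$ are comparable, and $\rho$ is the average diagonal entry of $HP$. Hence $HP-\rho I$ is a linear function of $O$ with bounded coefficients. So $E_1$ and $E_2=(HP-\rho I)C$ are combinations of the $\phi_{j,G}$, with coefficients that are $O(R^2)$ and depend only on $p$. By (2), at $z=0$,

$$\partial_z^\iota\phi_{j,G}=\frac{G\cdot\partial_z^{\iota+e_j}(F^0-F^j)}{\iota_j+1}.$$

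Substituting produces functions $G_{j,\iota}$ with the stated bound. The sum in Proposition 3.3 then equals

$$\int W\,R\,\partial_R\rho\,dp=-\iint\rho\;\partial_R\big(\chi^{3q+40}R^{g-a}\big)\,J\,dR\,d\sigma\le-(g-a)\mathcal I\le-\mathcal I,$$

because $\chi$ increases with $R$. ∎

### A.3 Full Proof of Uniform Error Control

Let $\delta(p)$ be the largest power of two below $c_0\chi/R$, where $c_0$ is a small constant. Let $\mathcal V$ be the finite set of vectors in $p$-space with entries in $\{0,\pm1\}$.

By Proposition 3.2(3), for $v\in\mathcal V$ the point $p+\delta v$ lies in $\mathcal T$ and has comparable values of $\chi$, $R$ and $W$. On each level set of $\delta$, this shift is a translation. A given point can be reached from only boundedly many levels. Thus, for any $f\ge0$,

$$\int W'\sum_{v\in\mathcal V}f(p+\delta v)\,dp\lesssim\int W'f\,dp,\qquad W'\in\{W,\ W\chi^2R^{-3}\}.\tag{13}$$

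**Bounding the parameters.** Put

$$\Lambda=1+\operatorname{tr}\Theta+|\Omega^{-1}(\mu-y)|,\qquad \ell(p)=\log L(p,0),$$

$$M=\max_{v\in\mathcal V}\big[\ell(p+\delta v)-\ell(p)\big]\ge0 .$$

We use three kinds of shifts, recalling that $S_{b0}$ moves according to (1).

- Change $S_{01}$ by $\delta$ and $S_{j1}$ by $\pm\delta$, for $j\in b$. The bilinear term in (1) gives $\ell(p+\delta v)+\ell(p-\delta v)-2\ell(p)=\mp2\delta^2\Theta_{j0}/S_{11}$. Hence $\delta^2|\Theta_{b0}|\lesssim M$.
- Lower every diagonal entry of $S$ by $\delta$. This changes $\ell$ by $\frac\delta2\operatorname{tr}\Theta+O(\delta|\Theta_{b0}|)$. Hence $\delta^2\operatorname{tr}\Theta\lesssim M$.
- Change $y_i$ by $\pm\delta$. Since $\Omega^{-1}\preceq\Theta_{TT}$, this changes $\ell$ by $\pm N\delta\,(\Omega^{-1}(\mu-y))_i+O(\delta\operatorname{tr}\Theta)$. Hence $\delta^2|\Omega^{-1}(\mu-y)|\lesssim M$.

Together these give $\delta^2\Lambda\lesssim1+M$. For a small constant $c_3>0$, it follows that

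$$B(p):=\operatorname{tr}\Omega\;L(p,0)\,e^{c_3\Lambda\chi^2/R^2}\lesssim\operatorname{tr}\Omega\sum_{v\in\mathcal V}L(p+\delta v,0).\tag{14}$$

**Comparing with $\rho$.** We have $\rho\gtrsim R^{-1}L\operatorname{tr}(h^\top\Sigma h)$ and $\operatorname{tr}\Omega\lesssim\operatorname{tr}(h^\top\Sigma h)+\Sigma_{11}$.

The function $\ell$ is affine in $S_{21}$, so one of the two shifts $S_{21}\pm\delta$ does not decrease $L$. That shift changes the first column of $h$ by $\mp\delta f_1/S_{11}$. So $\delta^2\Sigma_{11}$ is at most a constant times the sum of $\operatorname{tr}(h^\top\Sigma h)$ at the two points. Therefore

$$\chi^2R^{-3}\operatorname{tr}\Omega\;L(p,0)\lesssim\sum_{v\in\mathcal V}\rho(p+\delta v,0).\tag{15}$$

Applying (13) first to (14) and then to (15) proves (3).

**Derivatives.** At fixed $p$, we have $L=L(p,0)\exp(\Theta_{0b}Cz)$, and $w^j$ is affine in $z$ with bounded coefficients. Also $1\le\Lambda\operatorname{tr}\Omega$, which gives $|\mu|\lesssim\Lambda\operatorname{tr}\Omega$.

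The vector $\Sigma_{T0}$ in $F^j$ need not be bounded in this way. In a derivative of positive order, however, it is multiplied by $\Theta_{b0}$. The rank-one identity $\Theta_{b0}\Sigma_{0T}=I_{bT}-\Theta_{bT}\Omega$ gives

$$|\Theta_{b0}|\,|\Sigma_{T0}|\lesssim\Lambda\operatorname{tr}\Omega .$$

Hence, for $n\ge1$ and $|z|\le1$,

$$|\partial_z^nF^j|\lesssim R^n\Lambda^{n+1}\operatorname{tr}\Omega\;L(p,0)\,e^{O(R\Lambda|z|)} .$$

If $|z|\le c_1\chi^2R^{-3}$ with $c_1$ small, the exponent is at most half of the exponent in $B$. The other half absorbs $\Lambda^{n+1}$ at cost $O\big((R^2/\chi^2)^{n+1}\big)$. This proves the derivative bound. The formula for $L$ gives $L\operatorname{tr}\Omega\lesssim B$ in the same way. ∎

### A.4 Proof for Two Assets

Write $w=f_0+w_1f_1$, so that $w_1$ ranges over an interval. Up to a constant, the cost is $\frac12\Omega(w_1-\theta)^2$ with $\theta=-\Sigma_{01}/\Omega$. PtO clips $\hat\theta=-S_{01}/S_{11}$ to the interval.

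Restrict to the parameters with $\Omega=1$ and $\Sigma_{00}-\Sigma_{01}^2=1$. Given $S_{11}$ and $s$, whose law does not involve $\theta$, the statistic $\hat\theta$ is $\mathcal N(\theta,v)$ with $v=1/S_{11}$.

Under the measure $\sqrt n\,\mathcal N(0,n)$ for $\theta$, the posterior mean is $n\hat\theta/(n+v)$. The integrated risk of PtO exceeds the optimum by at most

$$\tfrac12\sqrt n\;\mathbb E\frac{v^2}{n+v}.$$

This tends to zero, because $\mathbb Ev^2<\infty$ when $N\ge6$.

Suppose a rule $\tilde w$ is nowhere worse than $\hat w$. Then their midpoint improves on $\hat w$ by at least $\frac18\mathbb E(\tilde w_1-\hat w_1)^2$ at every $\theta$. The measures above have densities bounded below on $[-1,1]$, uniformly in $n\ge1$. Hence $\tilde w=\hat w$ almost everywhere. ∎
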